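# Generalized Failure Rate Function Estimation without Smoothness of the Reference Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\gamma=f/gG^{-1}F$ be the generalized failure rate function of an unknown distribution $F$ relative to a known $G$. We assume that $f$ and $gG^{-1}$ are locally bounded away from $0$ and $\infty$; neither need be continuous. We construct an estimator with bandwidth $h$ whose studentized error $T_n$, measured from a local average of $\gamma$, satisfies
$$\sup_t|P(T_n\le t)-\Phi(t)|\le C(nh)^{-1/2}\{1+\omega_2(h)/h\},$$
where $\omega_2$ is the second modulus of smoothness of $1/gG^{-1}$. Examples attain this order. If $h\ge n^{-a}$ with $a<1/3$, an increasing data-based transform of $T_n$ has the Berry–Esseen rate $(nh)^{-1/2}$ for every such $F$ and $G$. Cheng (1979) obtained this rate for the plug-in estimator with two bounded derivatives of both $f$ and $gG^{-1}$. If $\gamma$ and $gG^{-1}$ are Hölder of orders $s\ge1/2$ and $\beta$, the best worst-case rate of locally uniform estimation is shown to be $(\log n/n)^{s/(2s+1)}$ for $\beta\ge1/2$, and $n^{-s/(2s+2-2\beta)}$ for $\beta<1/2$.

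*AMS subject classifications.* Primary 62G05; secondary 60F05, 62G20.

*Key words and phrases:* Generalized failure rate function; Berry–Esseen rate; Stein's method; strong consistency; minimax rate.

## 1. Introduction.

Let $F$ and $G$ be distribution functions with densities $f$ and $g$, and write $r=1/gG^{-1}$. The *generalized failure rate function* (GFRF) is
$$\gamma(x)=f(x)\,r(F(x)).$$
It is the derivative of $G^{-1}F$, so its monotonicity expresses the convex ordering of van Zwet (1964). Exponential $G$ gives the ordinary failure rate. We take $G$ as known and estimate $\gamma$ from an i.i.d. sample $X_1,\dots,X_n$ from $F$.

Cheng (1979) studied the plug-in estimator $\gamma_n=f_n\,r(\hat F_n)$, where $f_n$ is a kernel density estimator with bandwidth $h$ and $\hat F_n$ is its integral. For Lipschitz $f$ and $gG^{-1}$ with bounded derivative, he found a uniform strong rate slightly slower than $n^{-1/3}\log n$. His Theorem 4 gives the Berry–Esseen rate $(nh)^{-1/2}$ when $f''$ and $(gG^{-1})''$ are bounded and $nh^4\to0$.

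Much more is now known in smooth problems. Sharp uniform rates for densities and failure rates are due to Stute (1982), Diehl and Stute (1988), and Giné and Guillou (2001). Edgeworth expansions, which permit accuracy beyond $(nh)^{-1/2}$, appear in Hall (1991), Cheng, Hall and Tu (2006), Withers and Nadarajah (2008), and Calonico, Cattaneo and Farrell (2018). These results correspond to uniform or exponential $G$. For general $G$, the closest results we know are the inequalities for nonlinear statistics of Chen and Shao (2007) and Pinelis and Molzon (2016). They can dispense with the derivatives of $f$. However, the delta-method bound of the latter paper needs a quadratic Taylor remainder for $r$, and the $L$-statistic bound of the former needs a Lipschitz weight function.

Here we remove the smoothness of $G$. The obstacle is that $f=\gamma/r(F)$ inherits every irregularity of $g$, however smooth $\gamma$ is. The plug-in estimator can then have a non-normal limit, so we use a different estimator.

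Section 2 treats uniform convergence and shows that half a derivative of $r$ is the threshold for the classical rate. Section 3 contains the main results, Theorems 3 and 4. When $f$ and $r$ are locally bounded away from $0$ and $\infty$, they give Cheng's rate in three situations:

- for the studentized estimator and all bandwidths, if $r$ is in the Zygmund class, which contains nowhere differentiable functions;
- after an increasing data-based transformation, for $h\ge n^{-a}$ with $a<1/2$, if $r$ is Hölder of order $1/2$;
- after such a transformation, for $h\ge n^{-a}$ with $a<1/3$, with no further condition on $F$ or $G$.

As in Cheng's theorem, the centering includes the smoothing bias. Corollary 1 says when the bias can be dropped. Section 4 returns to the plug-in estimator, weakens Cheng's hypotheses for it, and exhibits its failure for rough $G$.

To define the estimator, fix an integer $\ell\ge0$ and an infinitely differentiable probability density $K$ supported in $[-1,1]$. Put $\pi(y)=(1,y,\dots,y^\ell)^\top$ and $w=K\pi$. For given $x$ let
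$$v(y)=\frac{F(x+hy)-F(x)}h,\qquad M=\int w(v(y))\pi(y)^\top dy,\qquad A=M^{-\top}\pi(0).$$
Let $v_n,M_n,A_n$ be the same objects for the empirical distribution function $F_n$. With the known function
$$b(u)=\int w(z)\,r(u+hz)\,dz,$$
the estimator and its centering are
$$\gamma_n^*(x)=A_n^\top b(F_n(x)),\qquad \bar\gamma(x)=A^\top b(F(x)).\tag{1}$$
Any statistic is set to $0$ when its formula is undefined.

For $\ell=0$, $M_n$ is the kernel quantile density estimator of Parzen (1979) and Falk (1986), and (1) is related to the spacings estimators of Barlow and van Zwet (1971). Larger $\ell$ reduces bias as in local polynomial fitting (Fan and Gijbels, 1996). The useful feature of (1) is that $r$ enters only through the smooth function $b$, while the bias is governed by the smoothness of $\gamma$ alone.

## 2. On the rate of uniform convergence.

We use the following conditions.

**(A1)** For a compact interval $I$ and some $\lambda\ge1$, we have $\lambda^{-1}\le f\le\lambda$ on $I$ and $\lambda^{-1}\le r\le\lambda$ on $J=F(I)$.

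**(A2)** $\|\gamma\|_{C^s(I)}\le\Lambda$, where $0<s\le\ell+1$.

Here $C^s$ is the Hölder space. For integer $s$ it requires a Lipschitz derivative of order $s-1$.

Fix $d_0>0$. Let $I_0\neq\emptyset$ consist of the points of $I$ at distance at least $d_0$ from its endpoints. Define $J_0\subset J$ in the same way with distance $d_0/(2\lambda)$. Put
$$\omega_1(t)=\sup|r(u+z)-r(u)|,\qquad \omega_2(t)=\sup|r(u+z)-2r(u)+r(u-z)|,$$
the suprema being over $|z|\le t$ with all arguments in $J$. Under (A1) both are bounded, but they need not tend to $0$.

Throughout, $N=nh$ and $h\le h_0$. The positive constants $h_0,c,C$ depend only on $K,\ell,\lambda,d_0$, and on $s,\Lambda,m$ where these occur.

**LEMMA 1.** *Assume (A1) and let $x\in I_0$.*

*(i) $|M|+|M^{-1}|\le C$. Under (A2), $|\bar\gamma(x)-\gamma(x)|\le Ch^s$.*

*(ii) Let $d=v_n-v$, let $\|\cdot\|$ be the norm of $L^2[-3\lambda,3\lambda]$, and let $\dot A_n$ be the sample version of*
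$$\dot A(y)=-M^{-\top}\pi(y)\,w'(v(y))^\top A.$$
*If $\|d\|\le c$, then $\dot A$ and $\dot A_n$ vanish off $[-3\lambda,3\lambda]$, and*
$$\Big|A_n-A-\int\dot A(y)d(y)\,dy\Big|\le C\|d\|^2,\qquad\|\dot A_n-\dot A\|\le C\|d\|.$$

*(iii) On $J_0$ we have $|b|\le C$,*
$$|b'|\le C\min\{\omega_1(h)/h,\ 1+\omega_2(h)^{1/2}/h\},\qquad|b^{(j)}|\le C_j\,\omega_2(h)/h^j\quad(j\ge2).$$

PROOF. (i) The function $v$ is nondecreasing, $v(0)=0$, and its slope on $[-3\lambda,3\lambda]$ lies between $\lambda^{-1}$ and $\lambda$. So $w(v(y))=0$ for $|y|\ge\lambda$, and $|M|\le C$. Andréief's identity for the determinant of a matrix of integrals gives
$$\det M=\frac1{(\ell+1)!}\int\prod_{j=0}^{\ell} K(v(y_j))\prod_{i<j}\{v(y_j)-v(y_i)\}(y_j-y_i)\,dy_0\cdots dy_\ell .$$
Each factor of the second product is at least $\lambda^{-1}\{v(y_j)-v(y_i)\}^2$. Substituting $z_j=v(y_j)$ and using the identity again, we get $\det M\ge c\det\int K\pi\pi^\top>0$. Thus $|M^{-1}|\le C$.

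The same substitution yields
$$\bar\gamma(x)=\int A^\top w(v(y))\,\gamma(x+hy)\,dy.$$
The weight $A^\top w(v(y))$ is bounded. It reproduces the value at $0$ of polynomials of degree $\ell$, because $A^\top M=\pi(0)^\top$. Taylor's formula gives the bias bound.

(ii) If $v_n(3\lambda)\le1$, then $|d|\ge1$ on $[2\lambda,3\lambda]$, which is impossible when $\|d\|<1$. The left side is similar, so $|v_n|>1$ off $[-3\lambda,3\lambda]$. Consequently
$$M_n-M=\int w'(v(y))\pi(y)^\top d(y)\,dy+O(\|d\|^2),\qquad\|w'(v_n)-w'(v)\|\le C\|d\|.$$
Both assertions follow on expanding $M_n^{-1}$ about $M^{-1}$.

(iii) On a subinterval of $J$ of length $2t$, let $\tilde r$ be $r$ minus its chord. Then
$$\sup|\tilde r|\le\omega_2(t).\tag{2}$$
Indeed, the second difference centered at $u$ and reaching the nearer endpoint gives $2|\tilde r(u)|\le\omega_2(t)+\sup|\tilde r|$.

Now $b^{(j)}(u)=(-h)^{-j}\int w^{(j)}(z)r(u+hz)\,dz$. The function $w'$ annihilates constants, and $w^{(j)}$ annihilates affine functions for $j\ge2$. This proves everything except the second bound on $b'$. That bound follows by optimizing over $0<t\le c$ in
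$$|b'|\le 2t^{-1}\sup_{J_0}|b|+t\sup_{J_0}|b''|.\qquad\square$$

**THEOREM 1.** *Assume (A1), (A2), $h\to0$ and $nh/\log n\to\infty$. With probability one,*
$$\sup_{I_0}|\gamma_n^*-\gamma|=O\Big(h^s+\Big(\frac{\log n}{nh}\Big)^{1/2}+\frac{\omega_1(h)}h\Big(\frac{\log\log n}n\Big)^{1/2}\Big).\tag{3}$$
*With $\log\log n$ replaced by $1$, the bound holds in probability, uniformly over $F$ and $G$ satisfying the conditions.*

PROOF. For $x\in I_0$ and $|y|\le3\lambda$, the quantity $h\,d(y)$ is, up to sign, the centered empirical mass of an interval of probability at most $3\lambda^2h$. Apply Bernstein's inequality to the intervals of probability at most $Ch$ whose endpoints are quantiles of orders $i/n$, and use monotonicity between these quantiles. This gives $\sup_{x,y}|d(y)|\le C(\log n/N)^{1/2}$ outside an event of probability at most $n^{-2}$.

When this bound and $\|F_n-F\|_\infty$ are small, Lemma 1 gives
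$$|\gamma_n^*(x)-\gamma(x)|\le C\{h^s+\|d\|+h^{-1}\omega_1(h)\|F_n-F\|_\infty\}.$$
The Borel–Cantelli lemma and the Chung–Smirnov law of the iterated logarithm prove (3). The Dvoretzky–Kiefer–Wolfowitz inequality proves the last assertion. $\square$

Suppose $\omega_1(t)=O(t^\beta)$; the case $\beta=0$ is no restriction. For $\beta\ge1/2$, the choice $h=(\log n/n)^{1/(2s+1)}$ gives the strong rate $(\log n/n)^{s/(2s+1)}$. This is optimal already for uniform $G$, where $\gamma=f$ (Khas'minskii, 1978). For $\beta<1/2$, the choice $h=n^{-1/(2s+2-2\beta)}$ gives the slower rate $n^{-s/(2s+2-2\beta)}$ in probability. No estimator avoids this loss, even at one point and for one fixed $G$.

**THEOREM 2.** *Let $0\le\beta<1/2\le s$ and $I=[1/4,3/4]$. There are a distribution $G$ with $\omega_1(t)=O(t^\beta)$ and a constant $c_0>0$ such that, for infinitely many $n$,*
$$\inf_{\tilde\gamma}\ \sup_F\ P_F\big(|\tilde\gamma-\gamma(\tfrac12)|\ge c_0\,n^{-s/(2s+2-2\beta)}\big)\ge\tfrac14 .$$
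*The infimum is over all estimators. The supremum is over $F$ satisfying (A1) with $\lambda=2$ and $\|\gamma\|_{C^s(I)}\le2$.*

PROOF. Take a smooth $\phi$ supported in $[-1,1]$ with $\phi(z)=z^2/2$ for $|z|\le1/2$. Choose integers $n_k$ increasing so fast that $h_k=n_k^{-1/(2s+2-2\beta)}$ satisfies $h_1\le1/8$ and $h_{k+1}\le\min\{h_k/2,\,1/(kn_k)\}$. For small $\epsilon>0$ and $k\le\infty$ put
$$Q_k(u)=u+\epsilon\sum_{j\le k}h_j^{1+\beta}\phi\big((u-\tfrac12)/h_j\big),\qquad0\le u\le1.$$
Let $r_k=Q_k'$, with $r_\infty(\frac12)=1$. Only terms with $h_j\ge|u-\frac12|$ contribute, so for $u\ne\frac12$,
$$|r_k(u)-1|\le C\epsilon|u-\tfrac12|^\beta,\qquad|r_k'(u)|\le C\epsilon|u-\tfrac12|^{\beta-1}.$$
Hence $G_k=Q_k^{-1}$ is a distribution function on $[0,1]$, and $G=G_\infty$ has $r=r_\infty$ and $\omega_1(t)=O(t^\beta)$. The quantile functions of $G$ and $G_k$ agree off an interval of length $2h_{k+1}$. Their total variation distance is therefore at most $2h_{k+1}$.

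The first hypothesis is $F=G$, for which $\gamma\equiv1$. For the second, take a smooth $\chi$ supported in $(0,1)$ and equal to $1$ on $I$. Put
$$t_k=\epsilon n_k^{-1/2}=\epsilon h_k^{s+1-\beta},\qquad\Gamma_k=Q_k\big(G_k+t_k\chi(G_k)\big),\qquad F^{(k)}=G\circ\Gamma_k.$$
The map $\Gamma_k$ is a smooth increasing bijection of $[0,1]$. The GFRF of $F^{(k)}$ is $\Gamma_k'$, which equals $r_k(G_k+t_k)/r_k(G_k)$ on $I$.

For $j\ge1$ we have $|r_k^{(j)}|\le C_jh_k^{\beta-j}$ and $|G_k^{(j)}|\le C_jh_k^{1-j}$. By the chain rule, on $I$,
$$|(\Gamma_k'-1)^{(j)}|\le C_jt_kh_k^{\beta-1-j}=C_j\epsilon h_k^{s-j}\qquad(j\ge0).$$
Thus both hypotheses are admissible for small $\epsilon$. Since $t_k\le h_k/2$,
$$\Gamma_k'(\tfrac12)-1=\epsilon t_k\sum_{j\le k}h_j^{\beta-1}\ge\epsilon^2h_k^s.$$

The distribution $F^{(k)}$ is within $2h_{k+1}$ in total variation of $G_k\circ\Gamma_k=G_k+t_k\chi(G_k)$. The chi-square divergence of the latter from $G_k$ is $t_k^2\int\chi'^2$. So samples of size $n_k$ from $F^{(k)}$ and from $G$ are at total variation distance at most $4/k+(e^{C\epsilon^2}-1)^{1/2}$. This is below $1/2$ for small $\epsilon$ and large $k$. Le Cam's two-point bound finishes the proof with $c_0=\epsilon^2/2$. $\square$

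REMARK. For Lipschitz $\gamma$, Theorem 1 gives the strong rate $(\log n/n)^{1/3}$ with half a derivative of $gG^{-1}$. Unlike Cheng's Theorem 2, it is confined to intervals on which $f$ is bounded below. $\square$

## 3. Limiting distribution and Berry–Esseen rates.

Write $d_\Phi(T)=\sup_t|P(T\le t)-\Phi(t)|$, where $\Phi$ is the standard normal distribution function. For a covariance matrix $\Omega$ and a vector field $U$ on $\mathbb R^q$, put
$$\mathcal DU(z)=z^\top U(z)-\sum_{i,j}\Omega_{ij}\,\partial U_i(z)/\partial z_j.$$

We begin with a general bound. Its proof uses coordinate resampling as in Chatterjee (2008), and the monotonicity argument for exchangeable pairs of Shao and Zhang (2019) and Zhang (2022). Majorizing the remainder by a power of a norm follows Pinelis and Molzon (2016).

**LEMMA 2.** *Let $S=\sum_{i\le n}\xi_i$ be a sum of independent centered variables in a separable Hilbert space, and let $R=1+\|S\|$. Let $Z=LS\in\mathbb R^q$ be a linear image of $S$, with covariance matrix $\Omega$. Let $W$ be a polynomial and $U$ a polynomial vector field on $\mathbb R^q$. Suppose that, for some $0<\varepsilon\le1$ and integer $\kappa\ge1$:*

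*(i) $\|\xi_i\|\le\kappa\varepsilon$, and $E\|S\|^2$, $\|L\|$ and the degrees and coefficients of $W$ and $U$ are bounded by $\kappa$;*

*(ii) $\mathcal DU=W$ and $|U^\top\Omega\nabla W-1|\le\kappa\varepsilon(1+|z|)^\kappa$;*

*(iii) $P(|T-W(Z)|>\kappa\varepsilon R^\kappa)\le\kappa\varepsilon$.*

*Then $d_\Phi(T)\le C\varepsilon$, with $C$ depending only on $\kappa$ and $q$.*

PROOF. By (iii), it suffices to treat the two variables
$$Y=W(Z)\pm2^\kappa\kappa\varepsilon(1+\|S\|^2)^\kappa.$$
Let $(\xi_i')$ be an independent copy of $\xi=(\xi_i)$, and put $\zeta_i=\xi_i-\xi_i'$. By Rosenthal's inequality, $R$ and $V=\sum\|\zeta_i\|^2$ have bounded moments of every order. The matrix $\tilde\Omega=\frac12\sum(L\zeta_i)(L\zeta_i)^\top$ satisfies
$$E|\tilde\Omega-\Omega|^2\le C\sum E\|\zeta_i\|^4\le C\varepsilon^2.$$

For any variable $Y_0$, let $\Delta_iY_0$ be $Y_0$ minus its value after $\xi_i$ and $\xi_i'$ are exchanged. Set
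$$D_i=U(Z-\tfrac12L\zeta_i)^\top L\zeta_i,\qquad B_i=|D_i|\,\Delta_iY.$$
Both change sign under the $i$th exchange.

Fix $t$, and let $\varphi$ be the bounded solution of $\varphi'(y)-y\varphi(y)=1(y\le t)-\Phi(t)$. Then $|\varphi|\le1$, $|y\varphi(y)|\le1$, and $y\varphi(y)$ is increasing (Chen, Goldstein and Shao, 2011, Lemma 2.3). So $|\varphi'|\le2$. The increments of $\varphi'$ are dominated by those of the increasing function $\varphi_1(y)=y\varphi(y)+1(y>t)$, and $|\varphi_1|\le2$. Hence
$$|\Delta_i\varphi(Y)-\varphi'(Y)\Delta_iY|\le\Delta_iY\,\Delta_i\varphi_1(Y).$$
By antisymmetry, $ED_i\varphi(Y)=\frac12ED_i\Delta_i\varphi(Y)$ and $\frac12EB_i\Delta_i\varphi_1(Y)=EB_i\varphi_1(Y)$. Summing over $i$ and using the equation for $\varphi$, we obtain
$$d_\Phi(Y)\le E\Big|Y-E\Big(\sum D_i\,\Big|\,\xi\Big)\Big|+2E\Big|1-\tfrac12\sum D_i\Delta_iY\Big|+2E\Big|\sum B_i\Big|.\tag{4}$$

Taylor's formula gives
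$$\sum D_i=U(Z)^\top\Big(Z-L\sum\xi_i'\Big)-\sum_{j,k}\tilde\Omega_{jk}\frac{\partial U_j}{\partial z_k}(Z)+O(\varepsilon R^CV),$$
$$\tfrac12\sum D_i\Delta_iY=U(Z)^\top\tilde\Omega\,\nabla W(Z)+O(\varepsilon R^CV).$$
By (ii) and the moment bounds, the first two terms of (4) are $O(\varepsilon)$.

For $i\ne j$, antisymmetry used twice gives $EB_iB_j=\frac14E(\Delta_jB_i)(\Delta_iB_j)$. Since $Y$ and $U$ are polynomials in $S$,
$$|B_i|\le CR^C\|\zeta_i\|^2,\qquad|\Delta_jB_i|\le CR^C\|\zeta_i\|^2\|\zeta_j\|.$$
Therefore
$$E\Big(\sum B_i\Big)^2\le C\,E\Big[R^C\Big\{\sum\|\zeta_i\|^4+\Big(\sum\|\zeta_i\|^3\Big)^2\Big\}\Big]\le C\varepsilon^2.\qquad\square$$

Now fix $x=x_0\in I_0$, and put $p=F(x_0)$ and $q=\ell+2$. For $\alpha\in\mathbb R^{\ell+1}$ and real $u$, define the known function
$$\Theta(\alpha,u)=\alpha^\top b(u/\sqrt n).$$
With $\theta=(\sqrt NA,\sqrt n\,p)$ and $\theta_n=(\sqrt NA_n,\sqrt nF_n(x_0))$, we have
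$$\sqrt N\{\gamma_n^*(x_0)-\bar\gamma(x_0)\}=\Theta(\theta_n)-\Theta(\theta).$$
Let $\Omega$ be the covariance matrix under $F$ of
$$\psi(X)=\Big(h^{-1/2}\int\dot A(y)\{1(X\le x_0+hy)-1(X\le x_0)\}\,dy,\ \ 1(X\le x_0)\Big).$$
Let $\Omega_n$ be given by the same formula with $F_n$ in place of $F$ throughout. Finally put
$$\sigma^2=\nabla\Theta(\theta)^\top\Omega\,\nabla\Theta(\theta),\qquad\sigma_n^2=\nabla\Theta(\theta_n)^\top\Omega_n\nabla\Theta(\theta_n),$$
$$T_n=\sqrt N\{\gamma_n^*(x_0)-\bar\gamma(x_0)\}/\sigma_n.\tag{5}$$
The scale $\sigma_n$ is computed from the data. Errors will be expressed through
$$\tau=N^{-1/2},\qquad\eta=\omega_2(h)(nh^3)^{-1/2},\qquad\rho=\tau+\eta,\qquad\delta=(nh^2)^{-1/2}+\eta.$$
Note that $\tau\le\rho\le\delta$.

**LEMMA 3.** *Assume (A1). There is a sum $S$ of independent centered Hilbert space variables, each of norm at most $C\tau$, with $E\|S\|^2\le C$. There is also a linear map $L$ with $\|L\|\le C$, such that $Z=LS$ has covariance matrix $\Omega$. With $R=1+\|S\|$, the following hold.*

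*(i) If $\tau R\le c$, then $|\theta_n-\theta-Z|\le C\tau R^2$ and $|\Omega_n-\Omega|\le C\tau R$.*

*(ii) $\sigma\ge c(1+|\nabla\Theta(\theta)|)$.*

*(iii) If $\tau|z|\le c$, then $|\nabla^2\Theta(\theta+z)|\le C\rho$, and $|\nabla^{j+1}\Theta(\theta+z)|\le C_j\delta^j$ for $j\ge1$.*

PROOF. In $L^2[-3\lambda,3\lambda]\oplus\mathbb R$ consider
$$V_i=\big(y\mapsto h^{-1/2}\{1(X_i\le x_0+hy)-1(X_i\le x_0)\},\ \ 1(X_i\le x_0)\big).$$
Always $\|V_i\|\le Ch^{-1/2}$, and $\|V_i\|\le1$ outside an event of probability at most $Ch$. So $E\|V_i\|^2\le C$ and $E\|V_i\|^4\le C/h$. Using the Hilbert–Schmidt norm on tensors, take
$$S=\Big(n^{-1/2}\sum(V_i-EV_i),\ \ (h/n)^{1/2}\sum\{V_i\otimes V_i-E(V_i\otimes V_i)\}\Big).$$
The stated bounds on $S$ follow. Its first component is $(\sqrt N\,d,\ \sqrt n(F_n(x_0)-p))$. Define $L$ by
$$LS=\Big(\sqrt N\int\dot A(y)d(y)\,dy,\ \ \sqrt n(F_n(x_0)-p)\Big).$$

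(i) The first bound is Lemma 1(ii). The empirical covariance operator of the $V_i$ is within $C\tau R$ of the true one, by the definition of $S$. Together with $\|\dot A_n-\dot A\|\le C\tau R$, this gives the second bound.

(ii) Write $\psi=(\psi_1,\psi_2)$, with $\psi_2$ the last coordinate. Then $b(p)^\top\psi_1(x_0+hy)=h^{-1/2}\Psi(y)$, where $\Psi$ is bounded and supported in $[-\lambda,\lambda]$. For $y\ne0$,
$$\Psi'(y)=\{A^\top w'(v(y))\}\{\pi(y)^\top M^{-1}b(p)\}.\tag{6}$$
The vectors $A$ and $M^{-1}b(p)$ have lengths bounded away from $0$ and $\infty$. For the second vector, use that the first coordinate of $b(p)$ is at least $\lambda^{-1}$. The functions $v$ with $v(0)=0$ and slopes in $[\lambda^{-1},\lambda]$ form a compact subset of $C[-3\lambda,3\lambda]$.

For any such $v$ and any two nonzero vectors, the first factor in (6) is nonzero on an interval, and the second is a nonzero polynomial. Hence $\int\Psi^2>0$. By continuity and compactness, $\int\Psi^2\ge c$.

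Since $E|\psi_1|\le C\sqrt h$, it follows that
$$\operatorname{Var}\{b(p)^\top\psi_1\}\ge c,\qquad\operatorname{Var}\psi_2=p(1-p)\ge c,\qquad|\operatorname{Cov}(\psi_1,\psi_2)|\le C\sqrt h.\tag{7}$$
As $\nabla\Theta(\theta)=(b(p),\sqrt h\,A^\top b'(p))$, this proves (ii) for small $h_0$.

(iii) The function $\Theta$ is linear in $\alpha$. Its nonzero derivatives of order $j+1$ are therefore $n^{-(j+1)/2}\alpha^\top b^{(j+1)}$ and the coordinates of $n^{-j/2}b^{(j)}$. In the stated ball, $|\alpha|\le C\sqrt N$ and the argument of $b$ lies in $J_0$. By Lemma 1(iii), the two kinds of derivative are bounded by $C_j\eta(nh^2)^{-(j-1)/2}$ and $C_j(nh^2)^{-j/2}$ respectively. For $j=1$, the second is also at most $C(\tau+\sqrt{\tau\eta})\le C\rho$. $\square$

**THEOREM 3.** *Assume (A1). For all $n$, all $h\le h_0$ and all $x_0\in I_0$,*
$$d_\Phi(T_n)\le\frac C{\sqrt{nh}}\Big(1+\frac{\omega_2(h)}h\Big).\tag{8}$$
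*The same bound holds with $\sigma$ in place of $\sigma_n$ in (5).*

PROOF. The right side is $C\rho$, so we may assume that $\rho$ is small. Put $e=\nabla\Theta(\theta)/\sigma$. Then $|e|\le C$ and $e^\top\Omega e=1$. The event $\{\rho R\le c\}$ has probability at least $1-C\rho^2$. On it, Lemma 3 gives
$$\{\Theta(\theta_n)-\Theta(\theta)\}/\sigma=e^\top Z+O(\rho R^2),\qquad\sigma_n/\sigma=1+O(\rho R).$$
Thus $T_n=e^\top Z+O(\rho R^2)$. Apply Lemma 2 with $W(z)=e^\top z$, $U=e$ and $\varepsilon=\rho$. $\square$

The term $\omega_2(h)/h$ comes from the curvature of $\Theta$. Since $\Theta$ is known, its effect can be removed by polynomial corrections. This is the principle of inverted Edgeworth expansions (Hall, 1983; Withers, 1983). Here one coordinate is lattice-valued and $\Theta$ changes with $n$. We therefore construct the corrections to satisfy condition (ii) of Lemma 2 directly, without an Edgeworth expansion.

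Put $a_j=\nabla^{j+1}\Theta(\theta)/\sigma$, so that $a_0=e$. Consider polynomials with numerical coefficients in $t\in\mathbb R$, $z\in\mathbb R^q$, and the entries of $\Omega,a_0,a_1,\dots$. Give the entries of $a_j$ weight $j$, and all other variables weight $0$. A polynomial has *weight $k$* if each of its monomials has total weight $k$. Identities are required only when $e^\top\Omega e=1$. By Lemma 3, the coefficients in $(t,z)$ of a polynomial of weight $k$ are $O(\delta^k)$.

Keeping $\Omega$ fixed, let $\sigma(z)$ and $a_j(z)$ be the values of $\sigma$ and $a_j$ at $\theta+z$. Put
$$\mathcal T(z)=\{\Theta(\theta+z)-\Theta(\theta)\}/\sigma(z).$$
Expand $\Theta$ and its derivatives by Taylor's formula, and $\sigma/\sigma(z)$ by the binomial series. Then $\mathcal T(z)$ is $e^\top z$ plus terms of positive weight, and $a_j(z)$ is $a_j$ plus terms of weight greater than $j$.

Let $p_k(t;a,\Omega)$ be any polynomials of weight $k$. By Lemma 3(ii) and (iii), for $\delta(1+|z|)\le c$ these expansions give
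$$\mathcal T(z)+\sum_{k=1}^{m-1}p_k(\mathcal T(z);a(z),\Omega)=\sum_{k=0}^{m-1}W_k(z)+O\big(\delta^m(1+|z|)^C\big).\tag{9}$$
Here $W_0=e^\top z$ and $W_k=p_k(e^\top z)+Y_k(z)$, where $Y_k$ has weight $k$ and is determined by $p_1,\dots,p_{k-1}$.

**LEMMA 4.** *There are polynomials $p_k$ and polynomial vector fields $U_k$ of weight $k$, depending only on $q$, with $U_0=e$ and*
$$\mathcal DU_k=W_k,\qquad\sum_{j=0}^kU_j^\top\Omega\nabla W_{k-j}=0\qquad(k\ge1).\tag{10}$$
*One may take*
$$p_1(t)=\tfrac12\{(\Omega e)^\top a_1(\Omega e)\,(t^2+1)-\operatorname{tr}(a_1\Omega)\}.\tag{11}$$

PROOF. Put $t=e^\top z$, $\Pi=\mathrm{Id}-e(\Omega e)^\top$ and $z^\perp=\Pi^\top z$. Then $z=t\,\Omega e+z^\perp$ and $(\Omega e)^\top\Pi=0$. Suppose the terms of index below $k$ have been chosen, and let
$$E_k=-e^\top\Omega\nabla Y_k-\sum_{0<j<k}U_j^\top\Omega\nabla W_{k-j}.$$
For any polynomials $p_k(t)$ and $u(z)$, the field
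$$U_k=\{E_k-p_k'(t)\}e+\Pi\nabla u$$
satisfies the second equation of (10). The first equation becomes
$$p_k+tp_k'-p_k''-\mathcal D(\Pi\nabla u)=\mathcal D(E_ke)-Y_k.\tag{12}$$

The right side is a known polynomial of weight $k$. Express it through monomials $t^i(z^\perp)^\nu$, where $\nu$ is a multi-index. The choice $p_k=t^i$ contributes $(i+1)t^i$ to the left side, plus terms of lower degree in $z$. The choice $u=t^i(z^\perp)^\nu$ contributes $-|\nu|u$ plus terms of lower degree, because $z^\top\Pi\nabla u=(z^\perp)^\top\nabla u=|\nu|u$.

Thus every monomial of highest degree can be matched. Descending in degree solves (12) in finitely many steps. Each step preserves weight and divides only by positive integers.

For $k=1$, write $\nu_0=(\Omega e)^\top a_1(\Omega e)$. Then
$$Y_1=\tfrac12z^\top a_1z-t(\Omega e)^\top a_1z=\tfrac12(z^\perp)^\top a_1z^\perp-\tfrac12\nu_0t^2,\qquad E_1=\nu_0t.$$
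Equation (12) is solved by (11) and $u=\frac14(z^\perp)^\top a_1z^\perp$. $\square$

Let $P_n(t)$ be $\sum_{k=1}^{m-1}p_k(t)$ evaluated at the sample quantities $\Omega_n$ and $\nabla^{j+1}\Theta(\theta_n)/\sigma_n$. Define
$$H_m(t)=P_n(0)+\int_0^t\max\{1+P_n'(u),\tfrac12\}\,du.$$
This is an increasing bijection of the line, computed from the data and $G$.

**THEOREM 4.** *Assume (A1) and fix an integer $m\ge1$. For all $n$, all $h\le h_0$ and all $x_0\in I_0$,*
$$d_\Phi(H_m(T_n))\le C\Big\{\frac1{\sqrt{nh}}+\Big(\frac{h+\omega_2(h)^2}{nh^3}\Big)^{m/2}\Big\}.\tag{13}$$
*In particular, the left side is at most $C\{(nh)^{-1/2}+(nh^3)^{-m/2}\}$, uniformly over all $F$ and $G$ satisfying (A1).*

PROOF. The right side of (13) is of order $\varepsilon=\tau+\delta^m$, so we may assume that $\delta$ is small. Work on the event $\{R\le\delta^{-c_1}\}$, where $c_1\in(0,1/2)$ is small and depends only on $m$ and $q$. All moments of $R$ are bounded, so the complement has probability $O(\delta^m)$.

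On this event $|\theta_n-\theta|+|T_n|\le CR$, and the coefficients of $P_n$ are $O(\delta)$. If $c_1$ is small enough, then
$$|P_n'(t)|\le C\delta R^C\le\tfrac12\qquad\text{for }|t|\le|T_n|+1.\tag{14}$$
Hence $H_m(T_n)=T_n+P_n(T_n)$.

By Lemma 3, replacing $\Omega_n$ by $\Omega$ multiplies $\sigma_n$ by $1+O(\tau R)$. It therefore changes $T_n+P_n(T_n)$ by $O(\tau R^C)$. The result is the left side of (9) at $z=\theta_n-\theta$. Since $z=Z+O(\tau R^2)$, we obtain
$$H_m(T_n)=W(Z)+O(\varepsilon R^C),\qquad W=\sum_{k<m}W_k.\tag{15}$$

Put $U=\sum_{k<m}U_k$. By Lemma 4, $\mathcal DU=W$, and $U^\top\Omega\nabla W-1$ contains only terms of weight at least $m$. It is therefore $O(\delta^m(1+|z|)^C)$. Lemma 2 now gives (13). $\square$

**COROLLARY 1.** *Assume (A1), $h\to0$ and $nh\to\infty$.*

*(i) If $\omega_2(t)=O(t)$, then $d_\Phi(T_n)=O((nh)^{-1/2})$.*

*(ii) Suppose $\omega_2(t)=O(t^\beta)$ with $0\le\beta\le1/2$, and $h\ge n^{-a}$ with $a<1/(3-2\beta)$. Then $d_\Phi(H_m(T_n))=O((nh)^{-1/2})$ for every $m\ge1/\{1-(3-2\beta)a\}$. The condition on $\omega_2$ always holds with $\beta=0$.*

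*(iii) If also (A2) holds and $nh^{s+1}=O(1)$, then (i) and (ii) remain true with $\gamma(x_0)$ in place of $\bar\gamma(x_0)$ in (5).*

PROOF. Part (i) follows from (8). In (ii), the last term of (13) is $O(n^{-1/2})$.

For (iii), note that $\sigma_n\ge c$ on the events used in the proofs of Theorems 3 and 4. By Lemma 1(i), the change of centering moves $T_n$ by $O(\sqrt N h^s)=O(\tau)$. By (14), it moves $H_m(T_n)$ by $O(\tau)$ as well. Lemma 2 applies as before. $\square$

REMARKS. (1) Under (A1) and (A2) with $s>2$, take $h=n^{-1/(s+1)}$ and $m$ large. The lower confidence bound $\gamma_n^*(x_0)-N^{-1/2}\sigma_nH_m^{-1}(t)$ for $\gamma(x_0)$ then has coverage $\Phi(t)+O(n^{-s/(2s+2)})$, even if $g$ is nowhere continuous. For $s=2$, the error is $O(n^{-1/3})$ as soon as $r$ is Hölder of some positive order.

(2) Suppose $K$ is even, $\ell\le1$, $f$ is continuous at $x_0$, and $\omega_1(t)=o(t^{1/2})$. As $h\to0$, the function $\Psi(y)$ in Lemma 3 tends to $\gamma(x_0)K(f(x_0)y)$, and $\sqrt h\,b'(p)\to0$. So $\sigma^2\to\gamma(x_0)^2\int K^2$. Thus $\gamma_n^*$ has the asymptotic variance that Cheng found, in the smooth case, for bandwidth $h/f(x_0)$.

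(3) We do not claim that the bandwidth restriction in Corollary 1(ii) is necessary. $\square$

The next result shows that (8) is sharp, so that some correction is needed for rough $G$.

**THEOREM 5.** *Let $\ell\le1$, and let $K$ be even and nonincreasing on $[0,1]$. Let $r(u)=1+|u-\frac12|^\beta$ with $0<\beta<1$, let $F=G$, and let $x_0$ be the median. If $h\to0$ and $nh^3\to\infty$, then*
$$d_\Phi(T_n)\asymp(nh)^{-1/2}h^{\beta-1}\asymp(nh)^{-1/2}\{1+\omega_2(h)/h\}.$$

PROOF. Here $\omega_2(h)\asymp h^\beta$, so Theorem 3 gives the upper bound $O(\eta)$.

The function $v$ is odd, so $M$ is diagonal and $A$ is a positive multiple of $\pi(0)$. The first coordinate $b_0$ of $b$ satisfies
$$b_0'(\tfrac12)=0,\qquad b_0''(\tfrac12)=-2\beta h^{\beta-2}\int_0^1K'(z)z^{\beta-1}dz\asymp h^{\beta-2}.$$
Thus $\sigma\asymp1$, and the last coordinate of $e$ is $0$. The matrix $a_1$ vanishes outside its last row and column. Its entries are $O(\eta)$, and its last diagonal entry is positive and of exact order $\eta$. By (7) and (11),
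$$p_1(t)=-\mu+O\big(\sqrt h\,\eta(1+t^2)\big),\qquad\text{where }\mu\asymp\eta.$$

The expansion leading to (15), with $m=2$, gives $T_n+p_1(e^\top Z)=W(Z)+O((\tau+\delta^2)R^C)$ on the event used there. Lemma 2 therefore yields
$$d_\Phi(T_n-\mu)=O(\tau+\delta^2+\sqrt h\,\eta)=o(\eta).$$
Hence $P(T_n\le0)=\Phi(-\mu)+o(\eta)$, which proves the lower bound. $\square$

## 4. The plug-in GFRF estimator.

Lemma 2 also applies to Cheng's estimator $\gamma_n=f_n\,r(\hat F_n)$. Let $f_n$ be formed from any bounded probability density $K_0$, and evaluate all estimators at $x_0\in I_0$. Put $\bar f=Ef_n$, $\bar p=E\hat F_n$, and
$$\dot r_n=\sqrt n\{r(\bar p+n^{-1/2})-r(\bar p)\},\qquad s_n^2=\operatorname{Var}\{r(\bar p)f_n+\bar f\,\dot r_n\hat F_n\}.$$
Constants may now depend on $f$ and $K_0$.

**THEOREM 6.** *Assume (A1), $\|f\|_\infty<\infty$, $h\to0$ and $nh\to\infty$. Then*
$$d_\Phi\big(\{\gamma_n-\bar f\,r(\bar p)\}/s_n\big)=O\big((nh)^{-1/2}+(nh)^{1/2}\omega_2(n^{-1/2})\big).$$

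PROOF. Let $S=(\sqrt N(f_n-\bar f),\sqrt n(\hat F_n-\bar p))$ and $R=1+|S|$. The summands of $S$ are $O(\tau)$, and $\bar p\to p$. The covariance matrix of $S$ has diagonal entries bounded away from $0$ and $\infty$, and off-diagonal entries $O(\sqrt h)$. Hence $s_n\ge c(\tau+|\dot r_n|n^{-1/2})$.

Outside an event of probability $O(1/n)$ we have $R\le c\sqrt n$. Put $j=\lceil R\rceil$. By (2) and the inequality $\omega_2(jt)\le j^2\omega_2(t)$, the function $r$ is within $j^2\omega_2(n^{-1/2})$ of an affine function on $[\bar p-jn^{-1/2},\bar p+jn^{-1/2}]$. Comparing the two at $\bar p$ and at $\bar p+n^{-1/2}$, we find
$$|r(\hat F_n)-r(\bar p)-\dot r_n(\hat F_n-\bar p)|\le CR^3\omega_2(n^{-1/2}).$$
Also $f_n\le CR$ and $|\dot r_n(f_n-\bar f)(\hat F_n-\bar p)|\le C\tau s_nR^2$.

The statistic therefore differs by $O(\{\tau+\sqrt N\omega_2(n^{-1/2})\}R^4)$ from a linear function of $S$ with unit variance and bounded coefficients. Apply Lemma 2 as in Theorem 3. $\square$

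REMARKS. (1) Under Cheng's smoothness and kernel conditions, with $f(x_0)>0$, we have $\omega_2(n^{-1/2})=O(1/n)$, and the biases of $f_n$ and $\hat F_n$ are $O(h^2)$. His centering then differs from ours by $O(h^4)$, and his scale by a factor $1+O(h^2+n^{-1/2})$. So Theorem 6 contains his Theorem 4 and extends it to $nh^5=O(1)$.

(2) Theorems 3 and 4 need the new estimator. Take $F$, $G$ and $x_0$ as in Theorem 5, and let $K_0$ be even. Then $\bar p=\frac12$ and $\gamma_n=f_n(1+|\hat F_n-\frac12|^\beta)$. If $n^{1-\beta}h\to\infty$, then $n^{\beta/2}(\gamma_n-\bar f)$ converges in law to $|Z_0/2|^\beta$, with $Z_0$ standard normal. By convergence of types, no normalizing constants make $\gamma_n$ asymptotically normal. Moreover $1-\bar f\ge ch^\beta$, although $\gamma\equiv1$. For the estimator (1), $\bar\gamma(x_0)=1$ exactly. $\square$

## References

Barlow, R. E. and van Zwet, W. R. (1971). Comparison of several nonparametric estimators of the failure rate function. In *Operations Research and Reliability*, 375–399. Gordon and Breach.

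Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. *J. Amer. Statist. Assoc.* 113, 767–779.

Chatterjee, S. (2008). A new method of normal approximation. *Ann. Probab.* 36, 1584–1610.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method.* Springer.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli* 13, 581–599.

Cheng, K. F. (1979). Contributions to nonparametric generalized failure rate function estimation. FSU Statistics Report M513, Florida State University.

Cheng, M.-Y., Hall, P. and Tu, D. (2006). Confidence bands for hazard rates under random censorship. *Biometrika* 93, 357–366.

Diehl, S. and Stute, W. (1988). Kernel density and hazard function estimation in the presence of censoring. *J. Multivariate Anal.* 25, 299–310.

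Falk, M. (1986). On the estimation of the quantile density function. *Statist. Probab. Lett.* 4, 69–73.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall.

Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 503–522.

Hall, P. (1983). Inverting an Edgeworth expansion. *Ann. Statist.* 11, 569–576.

Hall, P. (1991). Edgeworth expansions for nonparametric density estimators, with applications. *Statistics* 22, 215–232.

Khas'minskii, R. Z. (1978). A lower bound on the risks of nonparametric estimates of densities in the uniform metric. *Theory Probab. Appl.* 23, 794–798.

Parzen, E. (1979). Nonparametric statistical data modeling. *J. Amer. Statist. Assoc.* 74, 105–121.

Pinelis, I. and Molzon, R. (2016). Optimal-order bounds on the rate of convergence to normality in the multivariate delta method. *Electron. J. Stat.* 10, 1001–1063.

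Shao, Q.-M. and Zhang, Z.-S. (2019). Berry–Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. *Ann. Probab.* 47, 61–108.

Stute, W. (1982). A law of the logarithm for kernel density estimators. *Ann. Probab.* 10, 414–422.

van Zwet, W. R. (1964). *Convex Transformations of Random Variables.* Mathematisch Centrum, Amsterdam.

Withers, C. S. (1983). Expansions for the distribution and quantiles of a regular functional of the empirical distribution with applications to nonparametric confidence intervals. *Ann. Statist.* 11, 577–587.

Withers, C. S. and Nadarajah, S. (2008). Edgeworth and Cornish Fisher expansions and confidence intervals for the distribution, density and quantiles of kernel density estimates. *Statistica* 68.

Zhang, Z.-S. (2022). Berry–Esseen bounds for generalized $U$-statistics. *Electron. J. Probab.* 27.
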